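# Counting the Trade-offs between Fairness and Efficiency in a Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hooker–Williams social welfare function and its leximax extension by Chen and Hooker balance fairness against efficiency with one threshold parameter $\Delta$. Users are advised to try several values and compare the results. We ask how many different results there can be. For $n$ parties, the Hooker–Williams function yields at most $n$ solutions on any feasible set. The Chen–Hooker procedure also behaves discretely on every convex feasible set: the identities and exact utilities of the disadvantaged parties are constant on each of finitely many ranges of $\Delta$. We prove that the largest possible number of ranges is exactly $3\lfloor e(n-2)!\rfloor-1$, and that a linear model of polynomial size attains it. We also show that checking whether a party's utility stays above a given level throughout an interval of $\Delta$ is $\Pi_2^p$-hard for the Chen–Hooker procedure, even with linear constraints. For the Hooker–Williams function, polynomially many mixed integer programs settle the same question.

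## 1. Introduction

A planner who wants both fairness and efficiency seldom knows in advance how much of each is appropriate. A health authority, for example, will want to see which treatments are funded under several degrees of concern for the worst-off before it commits to one. A model with a trade-off parameter is therefore used in practice to generate a menu of policies. It matters how long that menu is, and whether a few trial solutions give a reliable picture of it.

We study these questions for two threshold models. In the model of Hooker and Williams (2012), parties whose utility is within $\Delta$ of the lowest are judged by a maximin criterion and the others by a utilitarian criterion. Chen and Hooker (2020, 2022) replace maximin with leximax by maximizing a sequence of social welfare functions (SWFs), each of which fixes the utility of one more party. Both methods can be implemented as mixed integer/linear programming (MILP) models. The last step of Chen and Hooker's practical guide invites the user to vary $\Delta$ until the outcome is satisfactory.

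Their experiments show solutions that jump, and average utilities that rise and fall, as $\Delta$ grows. They attribute the jumps in their healthcare example to its discrete decisions. One might then expect that a smooth convex feasible set allows the welfare of the disadvantaged to be adjusted gradually. We show that this never happens. The discreteness belongs to the criterion itself.

We make three contributions.

1. We determine how solutions depend on $\Delta$. The Hooker–Williams function yields at most $n$ solutions. On a convex set, the Chen–Hooker procedure passes through at most $3\lfloor e(n-2)!\rfloor-1$ regimes, within each of which the utilities of the disadvantaged parties do not change.
2. We show that both bounds are attained, for every $n\ge 3$, by a linear model with $O(n^2)$ variables.
3. We show that the Chen–Hooker solution can reproduce the binary digits of $\Delta$, and deduce that sensitivity analysis in $\Delta$ is hard for the second level of the polynomial hierarchy.

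Section 2 reviews related work, and Section 3 defines the procedure and its regimes. Section 4 treats the Hooker–Williams function, Section 5 the sequential procedure, and Section 6 sensitivity analysis. Section 7 offers guidance for practice. The proof that the bounds are attained appears in an Appendix after the concluding remarks.

## 2. Previous Work on Varying the Trade-off

### 2.1 Threshold criteria

Threshold SWFs originate in a two-person proposal of Williams and Cookson (2000) and are surveyed by Chen and Hooker (2023). Two studies are closest to ours.

Gerdessen, Kanellopoulos and Claassen (2018) compare the Hooker–Williams approach with extended goal programming. They discuss its discrete character and report that it generates a smaller and more widely spaced set of solutions. Our Theorem 1 is an elementary bound in this spirit, and it serves mainly as the starting point for the later results.

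Elçi, Hooker and Zhang (2025) describe optimal solutions of several fairness criteria, including threshold criteria, under a simple budget constraint. With only that constraint, the Hooker–Williams solution is either utilitarian or maximin. We allow general feasible sets. We know of no earlier bound on the number of regimes of the sequential procedure, nor of any result on the complexity of exploring them.

### 2.2 Ordered weights and parametric programming

Our analysis reduces each stage to ordered weighted sums in the sense of Yager (1988). It uses the familiar relation between $\sum_i(x_i-T)^+$ and sums of the largest entries of $x$ (Ogryczak and Tamir 2003).

Parametric linear programs can have exponentially many breakpoints (Murty 1980), and we borrow from that literature the idea of nesting a construction at successively smaller scales, which goes back to Klee and Minty (1972). Those lower bounds do not transfer directly. On a convex set, a single stage of a threshold model has only linearly many cases, so any larger number must come from interaction between stages.

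## 3. Defining the Procedure and Its Regimes

There are $n\ge3$ parties, a nonempty compact set $\mathcal U\subset\mathbb R^n$ of feasible utility vectors, and a parameter $\Delta>0$. For any vector $x$, we write $x_{\langle1\rangle}\le x_{\langle2\rangle}\le\cdots$ for its sorted entries and $\sigma(x)$ for their sum. The vector of ones is $\mathbf 1$, and $\alpha^+=\max\{0,\alpha\}$.

Stage 1 maximizes the Hooker–Williams function
$$
F_1(u)=(n-1)\Delta+nu_{\langle1\rangle}+\sum_{i=1}^n\big(u_i-u_{\langle1\rangle}-\Delta\big)^+
$$
over $\mathcal U$. The utility of a worst-off party is then fixed at its value in this solution. That value plus $\Delta$ is the *threshold* $T$.

At stage $k\ge2$, there are $m=n-k+1$ unfixed parties. The *residual set* $X\subset\mathbb R^m$ consists of their utility vectors that extend the fixed values to a member of $\mathcal U$ and have no entry below the value most recently fixed. The stage maximizes
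$$
f_T(x)=m\min\{T,x_{\langle1\rangle}\}+\sum_{i=1}^m(x_i-T)^+
$$
over $X$. This is the objective of Chen and Hooker's MILP models. If the solution has $x_{\langle1\rangle}\ge T$, the stage *stops* the procedure and assigns $x$ to the unfixed parties. Otherwise a worst-off unfixed party is fixed at $x_{\langle1\rangle}$, and the procedure continues while parties remain. Residual sets are nonempty and compact, and they are convex if $\mathcal U$ is convex.

Counting solutions requires a rule for ties. Following Chen and Hooker's recommendation, we prefer the maximizer with the larger total utility. Remaining ties go to the vector that is larger in the first coordinate where the two differ. We call the result the *selected* maximizer. Among equally badly off parties, we fix the one listed first.

Chen and Hooker continue when $x_{\langle1\rangle}=T$. Under this rule their outcome is the same as ours, because all further stages maximize $\sigma$ over subsets that still contain the current solution.

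Let $u$ be the final outcome. We call party $i$ *disadvantaged* if $u_i<T$, and we define the *profile* to be
$$
\{(i,u_i)\;:\;u_i<T\}.
$$
The profile and $\Delta$ determine the whole outcome, since the other parties maximize their total utility subject to the floor $T$. The *number of regimes* is the least number of intervals into which $(0,\infty)$ can be partitioned so that the profile is constant for $\Delta$ in the interior of each. We use the same terms for a run that starts from a given residual set, with $T\in\mathbb R$ as the parameter.

Finally, the *index* of a stage solution is the number of its entries that exceed $T$.

## 4. Properties of the Hooker–Williams Solutions

For $s=0,\dots,n-1$, let $v^s$ be the selected maximizer over $\mathcal U$ of
$$
V_s(u)=(n-s)u_{\langle1\rangle}+\sum_{i>n-s}u_{\langle i\rangle}.
$$
These vectors do not depend on $\Delta$. The first is a maximin solution and the last a utilitarian solution.

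**Theorem 1.** *If the selected maximizer of $F_1$ has index $s$, it equals $v^s$. Its index is nonincreasing in $\Delta$. In particular, at most $n$ Hooker–Williams solutions occur as $\Delta$ varies.*

*Proof.* A sum of positive parts is the largest sum over a subset of the terms, and the term of a worst-off party is not positive. Hence
$$
F_1(u)-(n-1)\Delta=\max_{0\le s\le n-1}\{V_s(u)-s\Delta\},
$$
where the maximum is attained when $s$ counts the entries above $u_{\langle1\rangle}+\Delta$.

Let $u$ be selected at $\Delta$, with index $s$. Then
$$
F_1(v^s)\ge V_s(v^s)+(n-1-s)\Delta\ge V_s(u)+(n-1-s)\Delta=F_1(u).
$$
Equality must hold throughout, so $u$ and $v^s$ both maximize $F_1$ and both maximize $V_s$. The same tie-breaking order selects each of them, and so $u=v^s$.

Now let $u'$ be selected at $\Delta'>\Delta$, with index $s'$. Optimality gives $V_s(u)-s\Delta\ge V_{s'}(u')-s'\Delta$ and $V_{s'}(u')-s'\Delta'\ge V_s(u)-s\Delta'$. Adding these yields $(s-s')(\Delta'-\Delta)\ge0$. $\square$

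## 5. Properties of the Sequential Procedure

The later stages differ from the first because $f_T$ is not convex in $T$. Indeed, no bound in terms of $n$ holds for general feasible sets. Let $n=3$ and
$$
\mathcal U=\{(0,\;2j,\;5L+2-3j)\;:\;j=1,\dots,L\}.
$$
Then $T=\Delta$, and stage 2 gives point $j$ the value $5L+2-j-(\Delta-2j)^+$. For $2j<\Delta<2j+1$, point $j$ is the unique maximizer and party 2 is disadvantaged. There are therefore at least $L$ regimes.

Convexity rules out this behavior. Given a residual set $X\subset\mathbb R^m$ and $s\in\{0,\dots,m-1\}$, let $w^s$ be the selected maximizer over $X$ of
$$
W_s(x)=mx_{\langle1\rangle}+\sum_{i>m-s}x_{\langle i\rangle}.
$$
The following are immediate from the definitions:
$$
f_T(y)\le\sigma(y),\quad\text{with equality if } y_{\langle1\rangle}\ge T, \tag{1}
$$
$$
f_T(y)=\max_{0\le s\le m-1}\{W_s(y)-sT\}\quad\text{if } y_{\langle1\rangle}\le T, \tag{2}
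$$
$$
\sigma(y)\ge W_s(y)-s\,y_{\langle1\rangle}. \tag{3}
$$
The maximum in (2) is attained when $s$ counts the entries of $y$ above $T$.

**Lemma 2.** *Let $X$ be compact and convex. Suppose the selected maximizer $x$ of $f_T$ has $x_{\langle1\rangle}<T$ and index $s$. Then:*

*(a) $x=w^s$.*

*(b) For every $T'>T$, the selected maximizer $x'$ of $f_{T'}$ has $x'_{\langle1\rangle}<T'$ and index at most $s$.*

*Proof.* Put $a=x_{\langle1\rangle}$ and $\ell(\tau)=W_s(x)-s\tau$, so that $f_T(x)=\ell(T)$. We first show that for all $y\in X$ and $\tau>T$,
$$
y_{\langle1\rangle}\ge\tau\ \text{ and }\ \sigma(y)\ge\ell(\tau)\quad\Longrightarrow\quad\sigma(y)=\ell(\tau)<\sigma(x). \tag{4}
$$
Choose $\lambda\in(0,1)$ with $(1-\lambda)a+\lambda\tau=T$. The point $z=(1-\lambda)x+\lambda y$ lies in $X$ and has no entry below $T$. By (1) and (3),
$$
\ell(T)\ge f_T(z)=(1-\lambda)\sigma(x)+\lambda\sigma(y)\ge(1-\lambda)\ell(a)+\lambda\ell(\tau)=\ell(T).
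$$
Thus $\sigma(x)=\ell(a)$ and $\sigma(y)=\ell(\tau)$. If $s=0$, this says $\sigma(y)=ma<m\tau$, which is impossible. So $s\ge1$ and $\ell(\tau)<\ell(a)$, which proves (4).

For (a), let $y=w^s$ and $\tau=y_{\langle1\rangle}$. Suppose $\tau>T$. By (3), we have $\sigma(y)\ge W_s(y)-s\tau\ge\ell(\tau)$. Then (4) gives $W_s(y)=W_s(x)$ and $\sigma(y)<\sigma(x)$, contrary to the selection of $w^s$. Hence $\tau\le T$, and (2) gives
$$
f_T(y)\ge W_s(y)-sT\ge W_s(x)-sT=f_T(x).
$$
So $x$ and $y$ both maximize $f_T$ and both maximize $W_s$, and they must coincide.

For (b), note from (2) that
$$
f_{T'}(x')\ge f_{T'}(x)\ge\ell(T').
$$
If $x'_{\langle1\rangle}\ge T'$, the left side is $\sigma(x')$. Then (4) with $\tau=T'$ shows that $x$ also maximizes $f_{T'}$ and has the larger total, contrary to the selection of $x'$. Thus $a'=x'_{\langle1\rangle}<T'$.

Let $s'$ be the index of $x'$, so that $W_{s'}(x')-s'T'\ge\ell(T')$. If $s'>s$, it follows that
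$$
W_{s'}(x')-s'\tau>\ell(\tau)\quad\text{for all }\tau<T'.
$$
When $a'\le T$, we take $\tau=T$ and obtain $f_T(x')>f_T(x)$ from (2). When $a'>T$, we take $\tau=a'$ and obtain $\sigma(x')>\ell(a')$ from (3), which violates (4). Both cases are impossible, so $s'\le s$. $\square$

The procedure therefore works like an odometer. The first index counts down as $\Delta$ grows. While it stays at one value, the second index counts down, and so on.

**Theorem 3.** *If $\mathcal U$ is compact and convex, the number of regimes is at most*
$$
R_n=3\lfloor e\,(n-2)!\rfloor-1.
$$

*Proof.* Define $b_2=3$ and $b_m=3+(m-2)b_{m-1}$ for $m\ge3$. We show by induction that a run starting from a convex residual set $X\subset\mathbb R^m$, with $m\ge2$, has at most $b_m$ regimes.

By Lemma 2, the $T$-axis splits into consecutive, possibly empty intervals $J_*,J_{m-1},\dots,J_0$. The stage stops on $J_*$, and on $J_s$ it selects $w^s$ with index $s$. The interval $J_*$ contributes at most one regime.

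Throughout $J_s$, the same party is fixed at the same value, so the next residual set $X'$ does not depend on $T$. By induction, each $J_s$ with $1\le s\le m-2$ contributes at most $b_{m-1}$ regimes. (There are no such $s$ when $m=2$.)

It remains to show that $J_{m-1}$ and $J_0$ contribute at most one regime each. Write $E_T(x)=\sum_i(x_i-T)^+$. Any $x'\in X'$, with the newly fixed value reinserted, is a member of $X$ with the same minimum as $w^s$. Optimality of $w^s$ therefore implies
$$
E_T(x')\le E_T(w^s)\quad\text{for all }x'\in X'\text{ and }T\in J_s. \tag{5}
$$

*Case 1: $s=m-1$.* The unfixed part of $w^s$ has value $(m-1)T+E_T(w^s)$ at the next stage. By (5), every $x'$ with an entry below $T$ has a smaller value. The next stage therefore stops, and the profile is constant on $J_{m-1}$.

*Case 2: $s=0$.* By (5), no entry of any $x'\in X'$ exceeds any $T\in J_0$. For $T$ in the interior of $J_0$, all such entries are strictly below $T$. Every later stage then maximizes the smallest unfixed utility, regardless of $T$, and the profile is constant.

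This completes the induction. For stage 1, Theorem 1 supplies intervals $J_{n-1},\dots,J_0$ of values of $\Delta$, and there is no $J_*$. On each of them, $T$ is $\Delta$ plus a constant, and (5) holds with $v^s$ in place of $w^s$ for the same reason as before. The same count gives at most $b_n-1$ regimes. Finally, the recurrence yields
$$
b_n=3\sum_{j=0}^{n-2}\frac{(n-2)!}{j!}=3\lfloor e\,(n-2)!\rfloor\qquad(n\ge3).\qquad\square
$$

The count supposes that every stage uses all of its options within every interval left by the previous stage. The next theorem, proved in the Appendix, shows that this can happen.

**Theorem 4.** *For every $n\ge3$, there is a polytope $\mathcal U\subset\mathbb R^n_+$ with exactly $n$ Hooker–Williams solutions and exactly $R_n$ regimes. It is described by a linear model with $O(n^2)$ variables and constraints, whose coefficients have $O(n\log n)$ bits.*

**Table 1.** Exact worst cases over convex feasible sets.

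| Number of parties | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Hooker–Williams solutions | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
| Chen–Hooker regimes | 5 | 14 | 47 | 194 | 977 | 5,870 | 328,802 |

The same polytope shows that a larger $\Delta$ need not help the worst-off. As $\Delta$ increases, the lowest utility takes the values $n-1,n-2,\dots,1$ and only then rises to $n$.

## 6. Complexity of Sensitivity Analysis

Many of the regimes in Theorem 4 differ only by small amounts of utility. We now give a model in which exponentially many regimes differ in which transfers are made and in who is disadvantaged.

There are $n=2N+1$ parties and $N$ possible transfers. Variable $y_k\in[0,1]$ is the extent to which transfer $k$ is made. Let $D=2n^2$. One party always has utility 0. For $k=1,\dots,N$, there are a recipient and a donor with utilities
$$
r_k=2k+y_k,\qquad d_k=D+(n-k)+(N-k+1)2^{-k}+\sum_{j<k}2^{-j}y_j-n^2y_k. \tag{6}
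$$

**Theorem 5.** *Let $\Delta=D+\theta$ with $0\le\theta\le1$. In model (6), the procedure returns $y\in\{0,1\}^N$ with*
$$
0\le\theta-\sum_{k=1}^N2^{-k}y_k\le2^{-N}.
$$
*That is, transfer $k$ is made exactly when the $k$th digit in a binary expansion of $\theta$ is 1. Donor $k$ is disadvantaged exactly when $y_k=1$, so $2^N$ different sets of disadvantaged parties occur.*

*Proof.* Throughout the cube, $0<r_1<\dots<r_N\le n$, and every donor has utility at least $n^2$. Stage 1 therefore fixes the party with utility 0 and sets $T=\Delta$. Stage $k+1$ fixes $r_k$, and hence $y_k$. Up to a constant, it maximizes
$$
(n-k)y_k+\sum_{j=1}^N(d_j-T)^+
$$
over $(y_k,\dots,y_N)\in[0,1]^{N-k+1}$.

This function is convex, so every maximizer is a convex combination of maximizing vertices. Because the tie-breaking rule compares linear functions in succession, the selected utility vector is that of a maximizing vertex. In particular, every value of $y_k$ that is fixed is binary.

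At a vertex, $d_j<T$ if $y_j=1$, and $d_j-T\ge n-j-1\ge N$ if $y_j=0$. For $j>k$, changing $y_j$ from 1 to 0 thus gains at least $N$ through donor $j$. It loses at most $(N-j)2^{-j}<N$ through later donors. Hence every maximizing vertex has $y_j=0$ for all $j>k$.

The advantage of $y_k=1$ over $y_k=0$ is then
$$
(n-k)+(N-k)2^{-k}-\Big[(n-k)+(N-k+1)2^{-k}+\sum_{j<k}2^{-j}y_j-\theta\Big]
=\theta-\sum_{j<k}2^{-j}y_j-2^{-k}.
$$
By induction, $0\le\theta-\sum_{j\le k}2^{-j}y_j\le2^{-k}$ for every $k$, whichever value is chosen when the advantage is zero. $\square$

Suppose now that stakeholders agree only on an interval for $\Delta$. The *robustness problem* asks whether a given party receives at least a given utility for every $\Delta$ in the interval.

For a single value of $\Delta$, polynomially many MILPs answer the question for either method. For the Hooker–Williams function, this remains true for an interval. We can maximize $V_s$ by solving
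$$
\max\Big\{\sum_i t_i\;:\;u\in\mathcal U,\ \ \mu\le u_i,\ \ t_i\le u_i,\ \ t_i\le\mu+M\delta_i,\ \ \delta_i\in\{0,1\}\ \text{(all $i$)},\ \ \sum_i\delta_i=s\Big\}, \tag{7}
$$
where $M$ bounds all utility differences. At most $n+1$ further MILPs break ties and yield $v^s$. By Theorem 1, it then suffices to compare the $n$ piecewise linear functions $\Delta\mapsto F_1(v^s)$.

No such method exists for the sequential procedure unless the polynomial hierarchy collapses.

**Theorem 6.** *The robustness problem for the Chen–Hooker procedure is $\Pi_2^p$-hard. This holds even if all utilities are affine functions of variables whose only constraint is that they lie in $[0,1]$. It also holds if the variables are binary.*

*Proof.* Let $\varphi(y,z)$ be a formula in conjunctive normal form with $C\ge1$ clauses of three literals each, where $y=(y_1,\dots,y_N)$. Deciding whether every $y$ admits a $z$ that satisfies $\varphi$ is $\Pi_2^p$-complete (Stockmeyer 1976, Wrathall 1976).

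We use model (6) with $n=2N+3+7C$ and $D=2n^2$. We add variables $y_{N+1}$ and $z$, all in $[0,1]$, and two parties with utilities
$$
r_{N+1}=2(N+1)+y_{N+1},\qquad d_{N+1}=D+h-n^2y_{N+1},
$$
where $h=(n-N-1)+4C^2-2C$. Note that $4C^2+1<h<n^2$.

We also add one party for each clause and each of the seven patterns of literal values that satisfy it. Its utility is
$$
D+4C\big(A(y,z)+y_{N+1}-3\big),
$$
where $A$ is the affine function that, at binary points, counts the literals of the clause that agree with the pattern.

The ordering $0<r_1<\dots<r_{N+1}\le n$ holds throughout the cube, and all other utilities are at least $n^2$. Let $\Delta=D+\theta$ with $0\le\theta\le1$. As before, $T=\Delta$, and stage $k+1$ maximizes a convex function and fixes $y_k$ at its value in a maximizing vertex.

At a vertex, the new parties together contribute to the sum of positive parts

- $h-\theta$, if $y_{N+1}=0$;
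- $(4C-\theta)\kappa$, if $y_{N+1}=1$, where $\kappa$ is the number of satisfied clauses.

The first amount is always larger, because $h-\theta>4C^2$. In stages $2,\dots,N+1$, every maximizing vertex therefore has $y_{N+1}=0$, and the new parties contribute a constant. The proof of Theorem 5 applies unchanged. Thus $y_1,\dots,y_N$ are fixed at binary digits of $\theta$, and every binary vector arises for some $\theta$.

In stage $N+2$, recipient $N+1$ is worst off and has weight $n-N-1$. Let $\kappa^*$ be the largest number of clauses that can be satisfied with the fixed $y$. The advantage of $y_{N+1}=1$ is
$$
(n-N-1)+(4C-\theta)\kappa^*-(h-\theta)=(4C-\theta)\kappa^*-4C^2+2C+\theta.
$$
This equals $2C-\theta(C-1)>0$ if $\kappa^*=C$, and it is at most $\theta-2C<0$ otherwise.

So recipient $N+1$ receives $2N+3$ for all $\Delta\in[D,D+1]$ if and only if every $y$ admits a satisfying $z$. The reduction has polynomial size. Since only vertices were compared, it applies equally to binary variables. $\square$

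## 7. Practical Guide

The structural results give a way to explore $\Delta$ without relying on a grid of trial values.

*Step 1.* Compute $v^0,\dots,v^{n-1}$ from (7), and compare their values of $F_1$ as functions of $\Delta$. This gives every Hooker–Williams solution and its exact range of $\Delta$. It also gives the lowest utility in the Chen–Hooker solution for every $\Delta$. This step does not require convexity.

*Step 2.* Choose a range of interest, fix its worst-off party, and form the residual set.

*Step 3.* If the model is convex, compute $w^0,\dots,w^{m-1}$ for that residual set. By Lemma 2, the stage solution at any $T$ is either one of these vectors or the utilitarian solution subject to the floor $T$. Divide the range according to which is selected.

*Step 4.* Repeat Steps 2 and 3 on those subranges that remain of interest and on which the procedure has not stopped. Theorem 4 shows that expanding all of them may be impractical.

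## 8. Conclusion

On a convex feasible set, the threshold parameter chooses among finitely many ways of treating the disadvantaged. Its only continuous effect is to move a floor under the utilities of everyone else. The worst-case number of choices is exactly $n$ when fairness means maximin and exactly $3\lfloor e(n-2)!\rfloor-1$ when it means leximax. The leximax procedure attends to every disadvantaged party, but its menu can be far too long to inspect.

These are worst-case results, and they do not say that typical applications have many regimes. Our exact counts also concern individual parties and the tie-breaking rule of Section 3. We have not determined the corresponding counts for groups of unequal size.

## Appendix

We prove Theorem 4 by a recursive construction. Each stage fixes a different value in each of several narrow windows of thresholds. Fixing that value moves a small copy of the remaining construction into the window.

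Fix $n\ge3$, and let $H=2n^3$ and $\epsilon=1/(16nH)$. For $2\le m\le n$, put $c=m+1-H$ and $B_s=m^2/s-m-s/2$. Define the following points of $\mathbb R^m$:
$$
\begin{aligned}
q^r&=(r-H,\,-r,\dots,-r), && 0\le r\le m-1,\\
p^0&=(m-H,\,c,\dots,c),\\
p^s&=(s-H,\,\underbrace{c,\dots,c}_{m-1-s},\,\underbrace{B_s,\dots,B_s}_{s}), && 1\le s\le m-2,\\
p^{m-1}&=q^{m-1}.
\end{aligned}
$$
Let $P_m$ be the convex hull of $q^0,p^0,\dots,p^{m-1}$. It contains every $q^r$. Define
$$
X_1=\{0\},\qquad X_m=\{p+\epsilon(0,z)\;:\;p\in P_m,\ z\in X_{m-1}\}.
$$
In $P_m$, the first entry lies in $[-H,m-H]$ and the others in $[m+1-H,m^2]$. It follows by induction that all entries of a point of $X_m$ lie in $[-H,H]$, and that the first is strictly the smallest.

Let $\tau_s=-s$ for $0\le s\le m-2$, and let $\tau_{m-1}=-n^3$. *Window* $s$ is the open interval $|T-\tau_s|<1/(8n)$. Define the convex function
$$
g_T(x)=m(x_1+H)+\sum_{i=2}^m(x_i-T)^+.
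$$

**Lemma 7.** *If $T$ lies in window $s$ and $z\in X_{m-1}$, then $p^s$ is the unique maximizer of $p\mapsto g_T(p+\epsilon(0,z))$ over $P_m$.*

*Proof.* We first compare the points that generate $P_m$ at the center of the window. If $s\le m-2$ and $T=-s$, then
$$
g_T(p^r)=\max\Big\{mr,\ m^2+\frac{s^2}{2}-\frac{(r-s)^2}{2}\Big\}\qquad(0\le r\le m-2),
$$
while $g_T(q^0)=(m-1)s$ and $g_T(p^{m-1})=m^2-m$.

If $s=m-1$ and $T=-n^3$, then $g_T(q^r)=(m-1)n^3+r$. For $r\le m-2$, we have $g_T(p^r)\le m^2+(m-2)n^3\le(m-1)n^3$.

In both cases $p^s$ exceeds every other generating point by at least $1/2$. Moving $T$ within the window and adding $\epsilon(0,z)$ changes each value by at most $(m-1)\big(\frac1{8n}+\frac1{16n}\big)<\frac14$. So $p^s$ remains strictly best among the generating points, and convexity completes the proof. $\square$

The residual sets contain more than the intended copy of $X_{m-1}$. We control the extra points with the convex cone
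$$
K_m=\{d\in\mathbb R^m\;:\;d_1\le0,\ \ d_i\le-d_1/n\ \text{ for } i\ge2\},
$$
which contains all nonpositive vectors. Call a compact set $Y\subset\mathbb R^m$ *admissible* if $X_m\subseteq Y\subseteq X_m+K_m$.

**Lemma 8.** *Let $Y\subset\mathbb R^m$ be admissible and $1\le s\le m-2$. If $Y'$ is the residual set obtained by fixing the first entry at $s-H$, then $(Y'+s\mathbf 1)/\epsilon$ is admissible.*

*Proof.* For each $z\in X_{m-1}$, the point $q^s+\epsilon(0,z)$ lies in $Y$, and its first entry $s-H$ is its smallest. Hence $-s\mathbf 1+\epsilon X_{m-1}\subseteq Y'$.

For the other inclusion, consider the affine map
$$
\Lambda(v)=(v_2,\dots,v_m)+(v_1+H)\mathbf 1.
$$
We have $\Lambda(q^r)=0$ for all $r$. For $r\le m-2$, the first entry of $\Lambda(p^r)$ is at most $2m+1-H\le-n^3$, and the others are at most $m^2\le n^2$. So $\Lambda(P_m)\subseteq K_{m-1}$.

Adding $d\in K_m$ to $v$ changes $\Lambda(v)$ by $(d_2+d_1,\dots,d_m+d_1)$, which is nonpositive. Thus $\Lambda(P_m+K_m)\subseteq K_{m-1}$.

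Any point of $Y$ has the form $v+\epsilon(0,z)$ with $v\in P_m+K_m$ and $z\in X_{m-1}$. If its first entry is $s-H$, its remaining entries are $-s\mathbf 1+\Lambda(v)+\epsilon z$. Therefore $Y'\subseteq-s\mathbf 1+\epsilon X_{m-1}+K_{m-1}$, and the lemma follows because $K_{m-1}$ is a cone. $\square$

Recall that $b_2=3$ and $b_m=3+(m-2)b_{m-1}$.

**Lemma 9.** *For a run starting from an admissible $Y\subset\mathbb R^m$ with $m\ge2$, there are $b_m$ nonempty open subintervals of $(-2H,2H)$ such that thresholds from different subintervals give different profiles.*

*Proof.* Suppose first that $-2H<T<-H$. By (1), $f_T=\sigma$ on $X_m$ and $f_T\le\sigma$ everywhere. Every nonzero $d\in K_m$ has $\sigma(d)<0$. So every maximizer over $Y$ lies in $X_m$, the stage stops, and the profile is empty.

Now let $T$ lie in window $s$. Write any $x\in Y$ as $p+\epsilon(0,z)+d$ with $p\in P_m$, $z\in X_{m-1}$ and $d\in K_m$. Since $x_1\le m-H<T$,
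$$
f_T(x)+mH\;\le\;g_T(x)\;\le\;g_T\big(p+\epsilon(0,z)\big)\;\le\;g_T\big(p^s+\epsilon(0,z)\big)\;=\;f_T\big(p^s+\epsilon(0,z)\big)+mH.
$$
The first inequality is strict unless $x_1$ is a smallest entry of $x$. The second holds because adding $d$ raises $g_T$ by at most $md_1-(m-1)d_1/n$, and it is strict unless $d_1=0$. By Lemma 7, the third is strict unless $p=p^s$.

The point $p^s+\epsilon(0,z)$ belongs to $Y$, so every maximizer has $x_1=p^s_1$ as a smallest entry. The stage therefore fixes the first party at $p^s_1<T$. These $m$ values are distinct. Together with $(-2H,-H)$, the windows thus give $m+1$ intervals with different profiles, which proves the lemma for $m=2$.

For $m\ge3$ and $1\le s\le m-2$, we subdivide window $s$. The change of units $x\mapsto(x+s\mathbf 1)/\epsilon$, $T\mapsto(T+s)/\epsilon$ preserves every comparison made by the procedure. It maps window $s$ onto $(-2H,2H)$, and by Lemma 8 it makes the residual set admissible. By induction, the window contains $b_{m-1}$ open intervals with different profiles. The total is $3+(m-2)b_{m-1}=b_m$. $\square$

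*Proof of Theorem 4.* Let $\mathcal U$ be the image of $X_n$ under the map
$$
u_1=x_1+H,\qquad u_i=u_1+x_i+H\quad(i\ge2).
$$
All utilities are nonnegative, and $u_1$ is always the smallest. With $t=\Delta-H$ and $m=n$, we have
$$
F_1(u)=(n-1)\Delta+g_t(x).
$$
If $t$ lies in window $s$, then $\Delta>0$, and Lemma 7 shows that stage 1 fixes $u_1=p^s_1+H$. This value is $s$ for $1\le s\le n-1$ and is $n$ for $s=0$. There are thus $n$ different Hooker–Williams solutions, and by Theorem 1 there are no others.

The threshold is $T=t+u_1+H$. The residual set is the one obtained by fixing $x_1=p^s_1$ in $X_n$, translated by $(u_1+H)\mathbf 1$. From stage 2 onward, the run is therefore a translate of the run in Lemma 9 with $Y=X_n$ and threshold $t$.

Every interval constructed in that lemma, except $(-2H,-H)$, lies in a window. We obtain $b_n-1=R_n$ open intervals of $\Delta$ with pairwise different profiles. Each of them meets the interior of some regime, and no two meet the same interior. By Theorem 3, the number of regimes is exactly $R_n$.

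Finally, we represent each $P_m$ by $m+1$ nonnegative multipliers that sum to one. The utilities are affine in these $O(n^2)$ variables. Since no power of $\epsilon$ beyond $\epsilon^{n-2}$ occurs, the coefficients have $O(n\log n)$ bits. $\square$
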